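\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bPhi}{\bar\Phi}

\title[JEL without non-degeneracy or balance]{Jackknife Empirical Likelihood for Three-Sample U-Statistics without Non-degeneracy or Balance Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Garg, Mathew, Dewan and Kattumannil proved a Wilks theorem for the jackknife empirical likelihood (JEL) ratio of a three-sample U-statistic when all three first-order projections of the kernel are non-zero and the sample sizes are comparable. We study the same statistic without either condition. For any number of samples and any non-constant square-integrable kernel, every limit law of the JEL statistic is that of $F^2/|\nabla F|^2$ for an explicit Gaussian chaos $F$. Our main result is that, for three samples and degree $(1,1,1)$, the chi-square critical value is valid for all of these laws: the usual JEL interval has asymptotic coverage at least $1-\alpha$ for every $\alpha\le 0.1$. Its length is at most of the order of the standard deviation of the U-statistic. For every other degree, a nominal $95\%$ interval can have limiting coverage $81\%$. As an application, JEL intervals for volumes under ROC surfaces, and for their differences, are asymptotically valid at these levels with no assumption on the three distributions or on the ratios of the sample sizes.

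\medskip
\noindent\textbf{Keywords:} Degenerate U-statistics; Gaussian chaos; Jackknife empirical likelihood (JEL); Volume under surface (VUS).
\end{abstract}

\maketitle

\section{\textbf{Introduction}}

Empirical likelihood, introduced by \citet{owen88,owen90}, gives nonparametric confidence intervals that are calibrated by a chi-square quantile. \citet{jing09} made the method practical for one- and two-sample U-statistics by applying it to jackknife pseudo-values. Their jackknife empirical likelihood (JEL) was extended to U-statistic estimating equations by \citet{peng18}, and to volumes under ROC surfaces by \citet{pan13} and \citet{an18}. For a general square-integrable kernel on three multivariate samples, \citet[Theorem 2.3]{garg24} obtained the $\chi^2_1$ limit under two further conditions:
\begin{itemize}
\item[(a)] each of the three first-order projections of the kernel has positive variance;
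\item[(b)] the ratios of the sample sizes stay bounded away from $0$ and $\infty$.
\end{itemize}

Condition (a) concerns the unknown distributions, and condition (b) excludes designs with a rare class. JEL is known to lose its chi-square limit when the linear part of the statistic does not dominate. \citet{mo21} showed this in several nonstandard asymptotic regimes and proposed a correction. \citet{cmo21} did the same for two-way and three-way arrays. In the degenerate case they assume that the interaction between the latent row and column variables is negligible relative to the noise in the cells. A multi-sample U-statistic has no such noise, so this assumption excludes the degenerate kernels studied here. For these kernels the jackknife variance remains random in the limit. Its upward bias \citep{es81} therefore does not imply that the interval is conservative.

Non-Gaussian limits have been treated for other statistics. \citet{ddg25} gave a modified $t$-test that remains valid under two-way clustering. For two-way arrays with comparable dimensions, \citet{leminh26} obtained the chaos limits of U-statistics, computed the mean of the jackknife variance, and characterized when inference based on the unbiased variance estimator is Gaussian. The ratio $f^2/|\nabla f|^2$ of a Gaussian polynomial $f$ appears as the limit of a Wald statistic at a singular hypothesis \citep{drz13,dx16}. For a quadratic form in $d$ variables, \citet{dx16} bound this ratio stochastically by $\chi^2_d/4$. That bound grows with $d$, and the limit of a degenerate U-statistic usually involves infinitely many variables.

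In this paper we determine the behaviour of the JEL of \citet{garg24}, without any modification, when (a) and (b) are both dropped. Theorem \ref{thm:limit} gives all of its limit laws, for any number of samples and any degree. Theorem \ref{thm:main} is the main result. It shows that, with three samples, the chi-square calibration at confidence levels of $90\%$ and above is valid for every square-integrable kernel if and only if the degree is $(1,1,1)$. Theorem \ref{thm:wilks} gives the exact condition for the chi-square limit in that case, and it contains the theorem of \citet{garg24} for all degrees.

The proofs use the Hermite approximation of \citet{rv80} and \citet{dm83}, and the expansion of the likelihood ratio due to \citet{owen90}. For degree $(1,1,1)$, all types of limit but one are conditionally centred normal. The same property of bilinear forms underlies the two-way results of \citet{ddg25}. In the remaining type, all three pairwise interactions survive. For it we prove a dimension-free tail inequality, Lemma \ref{lem:triangle}, which to our knowledge is new.

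Section \ref{sec:theory} sets up the notation and states the theorems. Section \ref{sec:vus} applies them to volumes under ROC surfaces, and Section \ref{sec:end} lists what remains open. The proofs are in the appendices.

\section{\textbf{Multi-sample multivariate U-statistics}}\label{sec:theory}

Fix $k\ge1$. For $j=1,\dots,k$, let $\bX_{j1},\dots,\bX_{jn_j}$ be a random sample from a distribution $P_j$ on $\mathbb R^q$, the $k$ samples being independent. Let $h$ be a real kernel of degree $(m_1,\dots,m_k)$, with all $m_j\ge1$, that is symmetric within each sample. Let $\mathcal I$ be the collection of subsamples that contain exactly $m_j$ observations from sample $j$ for every $j$. Then $\theta=Eh$ is estimated by
\[
U_n=\frac1{|\mathcal I|}\sum_{I\in\mathcal I}h(I).
\]
Write $n=\sum_j n_j$ and $m=\sum_j m_j$. Unless stated otherwise, we assume only that
\begin{equation}\label{eq:standing}
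h,P_1,\dots,P_k\ \text{are fixed},\qquad 0<\Var h<\infty,\qquad \min_j n_j\to\infty .
\end{equation}

\subsection{Multi-sample U-statistics: asymptotic quantities}

Put
\[
s_n^2=\Var U_n,\qquad \sigma_j^2=\Var E(h\mid \bX_{j1}),\qquad \sigma^2=\sum_{j=1}^k\frac{m_j^2\sigma_j^2}{n_j}.
\]
We use the Hoeffding decomposition in coordinates. Choose an orthonormal basis $e_{j0}=1,e_{j1},e_{j2},\dots$ of $L^2(P_j)$, which may be finite. The products $\prod_{j,i}e_{j,r_{ji}}(\bX_{ji})$ are orthonormal, and we call them \emph{monomials}. A monomial has \emph{type} $\nu=(\nu_{jr})_{j\le k,\,r\ge1}$ if $e_{jr}$ occurs in it exactly $\nu_{jr}$ times. Its \emph{order} is $c=c(\nu)=(c_1,\dots,c_k)$, where $c_j=\sum_r\nu_{jr}$. Write
\[
|\nu|=|c|=\sum_jc_j,\qquad \nu!=\prod_{j,r}\nu_{jr}!,\qquad (n)_c=\prod_j n_j(n_j-1)\cdots(n_j-c_j+1),
\]
and define $(m)_c$ in the same way. There are $(n)_c/\nu!$ monomials of type $\nu$. Let $M_\nu$ be their sum multiplied by $\sqrt{\nu!/(n)_c}$, so that the $M_\nu$ are orthonormal.

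By the symmetry of $h$, all monomials of one type have the same coefficient in the $L^2$ expansion of $h$. Denote this coefficient by $\beta_\nu\sqrt{\nu!}/(m)_c$. The observations carrying the non-constant factors of a monomial of order $c$ lie together in a fraction $(m)_c/(n)_c$ of the subsamples in $\mathcal I$. Hence
\begin{equation}\label{eq:hoeffding}
U_n-\theta=\sum_\nu\frac{\beta_\nu}{\sqrt{(n)_{c(\nu)}}}\,M_\nu,\qquad
s_n^2=\sum_c\frac{\tau_c^2}{(n)_c},\qquad \tau_c^2=\sum_{\nu:\,c(\nu)=c}\beta_\nu^2 .
\end{equation}
The sums range over the finitely many orders $c\ne0$ with $c_j\le m_j$ for all $j$. Taking $n_j=m_j$ shows that each $\tau_c$ is finite and that at least one is positive. The orders with $|c|=1$ contribute exactly $\sigma^2$ to $s_n^2$.

Let $\pi_{n,c}=\tau_c^2/\{(n)_cs_n^2\}$ be the share of order $c$ in the variance. We call a sequence of sample sizes \emph{regular} if every $\pi_{n,c}$ has a limit $\pi_c$. Every sequence has a regular subsequence. An order $c$ is \emph{leading} if $\pi_c>0$. Since $\min_jn_j\to\infty$,
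\begin{equation}\label{eq:antichain}
\tau_c>0,\quad c\le c'\ \text{coordinatewise},\quad c\ne c'
\qquad\Longrightarrow\qquad
\pi_{n,c'}\le\frac{\tau_{c'}^2\,(n)_c}{\tau_c^2\,(n)_{c'}}\to0 .
\end{equation}

Let $G=(G_{jr})$ be independent standard normal variables, one for each $e_{jr}$ with $r\ge1$. Put $H_\nu(G)=(\nu!)^{-1/2}\prod_{j,r}\mathrm{He}_{\nu_{jr}}(G_{jr})$, where $\mathrm{He}_a$ is the monic Hermite polynomial of degree $a$. The $H_\nu(G)$ are orthonormal, and $\partial_{jr}H_\nu=\sqrt{\nu_{jr}}\,H_{\nu-1_{jr}}$, where $1_{jr}$ is a unit multi-index. For a regular sequence define
\begin{equation}\label{eq:F}
F=\sum_\nu\gamma_\nu H_\nu(G),\qquad \gamma_\nu=\sqrt{\pi_{c(\nu)}}\;\beta_\nu/\tau_{c(\nu)},
\end{equation}
with $\gamma_\nu=0$ if $\tau_{c(\nu)}=0$. Differentiating term by term, set
\[
u_j=\sum_r(\partial_{jr}F)^2,\qquad |\nabla F|^2=\sum_{j=1}^k u_j .
\]
Orthonormality gives $EF^2=1$ and $E|\nabla F|^2=\sum_c|c|\pi_c\le m$.

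\subsection{Multi-sample U-statistics: JEL}

Label the $n$ observations by $l=(j,i)$. The pseudo-values of \citet{jing09} and \citet{garg24} regard $U_n$ as a U-statistic of degree $m$ in the pooled sample. They are
\[
V_l=nU_n-(n-1)U_{n-1}^{(-l)},\qquad
U_{n-1}^{(-l)}=\frac n{n-m}\,\frac1{|\mathcal I|}\sum_{I\not\ni l}h(I).
\]
Their means are $EV_l=a_l\theta$, where
\[
a_l=\frac{n(n-1)}{n-m}\,b_l,\qquad b_l=\frac{m_j}{n_j}-\frac{m-1}{n-1}.
\]
The JEL ratio at a candidate value $\vartheta$ is
\[
R(\vartheta)=\max\Big\{\prod_l np_l:\ p_l\ge0,\ \sum_lp_l=1,\ \sum_lp_l(V_l-a_l\vartheta)=0\Big\},
\]
with $R(\vartheta)=0$ if the constraints cannot be met. The JEL confidence set is
\[
CI_\alpha=\{\vartheta:\ -2\log R(\vartheta)\le\chi^2_{1,1-\alpha}\}.
\]
Our first theorem is proved in Appendix \ref{app:B}.

\begin{theorem}\label{thm:limit}
Assume \eqref{eq:standing}.
\begin{itemize}
\item[(i)] Along a regular sequence, $|\nabla F|>0$ almost surely and, for every real $\delta$,
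\[
-2\log R(\theta+\delta s_n)\xrightarrow{d}\frac{(F-\delta)^2}{|\nabla F|^2}.
\]
\item[(ii)] Along any sequence, and for each $\alpha\in(0,1)$, the set $CI_\alpha$ is eventually an interval, and $\sup_{\vartheta\in CI_\alpha}|\vartheta-\theta|=O_p(s_n)$.
\end{itemize}
\end{theorem}

The limit at $\delta=0$ can depend on infinitely many unknown parameters. The main theorem says when the chi-square quantile may be used nevertheless. It is proved, together with Theorem \ref{thm:wilks}, in Appendix \ref{app:C}.

\begin{theorem}\label{thm:main}
\leavevmode
\begin{itemize}
\item[(i)] Assume \eqref{eq:standing}, $k\le3$ and $m_1=\dots=m_k=1$. Then, for every $\alpha\in(0,0.1]$,
\begin{equation}\label{eq:cover}
\liminf P(\theta\in CI_\alpha)\ge1-\alpha .
\end{equation}
This holds for every $\alpha\in(0,1)$, except possibly when $k=3$, $\sigma_1=\sigma_2=\sigma_3=0$, and $\tau_{110},\tau_{101},\tau_{011}$ are all positive.
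\item[(ii)] Suppose that some $m_j\ge2$. Then there are distributions and a bounded kernel of degree $(m_1,\dots,m_k)$ such that, whenever $\min_jn_j\to\infty$,
\[
\lim P(\theta\in CI_\alpha)<1-\alpha\qquad\text{for every }\alpha\in(0,0.1].
\]
For $\alpha=0.05$ the limit is $0.81$ to two decimal places.
\end{itemize}
\end{theorem}

We also identify when the limit is exactly chi-square. Throughout, $N$ denotes a standard normal variable.

\begin{theorem}\label{thm:wilks}
Assume \eqref{eq:standing}. The following statements are equivalent:
\begin{itemize}
\item[(i)] $\sigma^2/s_n^2\to1$;
\item[(ii)] $-2\log R(\theta+\delta s_n)\xrightarrow{d}(N-\delta)^2$ for every real $\delta$.
\end{itemize}
If $k\le3$ and $m_1=\dots=m_k=1$, they are also equivalent to
\begin{itemize}
\item[(iii)] $-2\log R(\theta)\xrightarrow{d}\chi^2_1$.
\end{itemize}
\end{theorem}

\begin{remark}
By \eqref{eq:antichain}, statement (i) of Theorem \ref{thm:wilks} holds for all sample sizes if every $\sigma_j$ is positive. Thus condition (b) can be deleted from the theorem of \citet{garg24}, for any degree and any $k$. By \eqref{eq:hoeffding}, statement (i) also holds if a single $\sigma_j$ is positive and $n_j=o(\min_in_i^2)$.
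\end{remark}

\begin{remark}\label{rem:k}
Some bound on $k$ is needed in Theorem \ref{thm:main}(i). Take equal sample sizes, observations uniform on $\{-1,1\}$, and $h=\sum_{i<j}x_ix_j$. Then $F$ is proportional to $\sum_{i<j}G_{i1}G_{j1}$. Diagonalizing this form gives
\[
\frac{F^2}{|\nabla F|^2}\overset d=\frac{\{(k-1)N^2-W\}^2}{4\{(k-1)^2N^2+W\}},
\]
where $W\sim\chi^2_{k-1}$ is independent of $N$. As $k\to\infty$ this converges in distribution to $(N^2-1)^2/(4N^2)$, the law that gives coverage $0.81$ in Theorem \ref{thm:main}(ii).
\end{remark}

\section{\textbf{Application: Volumes under ROC surfaces}}\label{sec:vus}

Let $\mathbf X=(X_1,X_2)$, $\mathbf Y=(Y_1,Y_2)$ and $\mathbf Z=(Z_1,Z_2)$ be the values of two markers on independent subjects from three diagnostic groups. The two markers are compared through the difference of their VUSs,
\[
\theta_V=P(X_1<Y_1<Z_1)-P(X_2<Y_2<Z_2).
\]
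\citet{an18} and \citet{garg24} constructed the JEL interval for $\theta_V$ from the kernel
\[
h(\mathbf x,\mathbf y,\mathbf z)=I(x_1<y_1<z_1)-I(x_2<y_2<z_2).
\]
The VUS of a fixed score $g$ on $\mathbb R^q$, namely $\theta_g=P\{g(\mathbf X)<g(\mathbf Y)<g(\mathbf Z)\}$, is treated in the same way.

\begin{corollary}
For any three distributions, any sample sizes with $\min_jn_j\to\infty$, and any $\alpha\in(0,0.1]$, the JEL intervals for $\theta_V$ and $\theta_g$ satisfy \eqref{eq:cover}.
\end{corollary}

\begin{proof}
Both kernels are bounded and have degree $(1,1,1)$. If $\Var h>0$, apply Theorem \ref{thm:main}(i). If $\Var h=0$, then $V_l=a_l\theta$ almost surely for all $l$, so $R(\theta)=1$.
\end{proof}

Condition (a) can fail for these kernels. If both markers separate the first group perfectly from the second, with $X_1<Y_1$ and $X_2<Y_2$ almost surely, then $\sigma_1=0$. All three projections can also vanish. Let $X,Y,Z$ be independent and uniform on $(0,1)$, and take
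\[
\mathbf X=(X,X),\qquad \mathbf Y=(Y,1-Y),\qquad \mathbf Z=(Z,Z).
\]
Then $E(h\mid X,Z)=0$ and $E(h\mid Y)=Y(1-Y)-(1-Y)Y=0$, although $h$ is not constant. By Theorem \ref{thm:wilks} the chi-square limit fails here. By Theorem \ref{thm:main}(i) the interval is still valid at every level, because $\tau_{101}=0$.

The case with three pairwise interactions occurs for the agreement kernel $I(x=y=z)$, when the three distributions are uniform on a common finite set with at least two elements.

\section{\textbf{Concluding remarks}}\label{sec:end}

For three-sample kernels of degree $(1,1,1)$, a finite second moment is enough for the usual JEL interval to be asymptotically valid at the $90\%$, $95\%$ and $99\%$ levels. The user does not need to test for degeneracy or to know the rate of convergence. For any other degree some further assumption is unavoidable.

All our statements concern a fixed kernel and fixed distributions. We do not claim uniformity over distributions that approach degeneracy as the sample sizes grow. Three questions remain open. First, we have not proved \eqref{eq:cover} for all $\alpha>0.1$ when the three pairwise interactions are all leading. Second, we do not know the largest $k$ for which \eqref{eq:cover} holds for all kernels of degree $(1,\dots,1)$; by Remark \ref{rem:k} it is finite. Third, we do not know whether (iii) implies (i) in Theorem \ref{thm:wilks} for general $k$ and general degree.

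\appendix

\section{\textbf{Representation of the pseudo-values}}\label{app:A}

We write $\|\cdot\|$ for the Euclidean or $\ell^2$ norm and $\|\cdot\|_\infty$ for the maximum norm. By \eqref{eq:hoeffding},
\[
F_n:=\frac{U_n-\theta}{s_n}=\sum_\nu\gamma_{n,\nu}M_\nu ,
\]
where $\gamma_{n,\nu}$ is defined as in \eqref{eq:F} with $\pi_{n,c}$ in place of $\pi_c$. Thus $\|\gamma_n\|=1$, and $\|\gamma_n-\gamma\|\to0$ along a regular sequence.

Let $M_{\nu,l}$ be the part of $M_\nu$ made up of the monomials that have a non-constant factor at observation $l$. For a square-summable family $x=(x_\nu)$, indexed as in \eqref{eq:hoeffding}, define the random vector $\Delta(x)$ by $\Delta_l(x)=\sum_\nu x_\nu M_{\nu,l}$. A monomial of type $\nu$ has $|\nu|$ non-constant factors, so
\begin{equation}\label{eq:iso}
E\|\Delta(x)\|^2=\sum_\nu|\nu|x_\nu^2\le m\|x\|^2 .
\end{equation}

\begin{lemma}\label{lem:pseudo}
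There is a random vector $z=(z_l)$ such that, for every real $\delta$,
\begin{equation}\label{eq:z}
V_l-a_l(\theta+\delta s_n)=\frac{n(n-1)s_n}{n-m}\,(z_l-\delta b_l).
\end{equation}
Moreover,
\[
\sum_lz_l=\frac{n-m}{n-1}F_n,\qquad \sum_lb_l=\frac{n-m}{n-1},\qquad \|b\|\to0,\qquad E\|z-\Delta(\gamma_n)\|^2\to0 .
\]
\end{lemma}

\begin{proof}
Put $D_l=(s_n|\mathcal I|)^{-1}\sum_{I\ni l}\{h(I)-\theta\}$. The pseudo-value $V_l$ is linear in $h$ and equals $a_l$ when $h\equiv1$. Therefore
\[
\frac{V_l-a_l\theta}{s_n}=nF_n-\frac{n(n-1)}{n-m}(F_n-D_l),
\]
which gives \eqref{eq:z} with $z_l=D_l-\frac{m-1}{n-1}F_n$. The two sums follow from $\sum_lD_l=mF_n$ and the definition of $b_l$. Also,
\[
\|b\|^2\le2\sum_j\frac{m_j^2}{n_j}+\frac{2n(m-1)^2}{(n-1)^2}\to0 .
\]

Fix $l=(j,i)$ and a monomial of order $c$. Consider the subsamples that contain all the observations carrying its non-constant factors. If $l$ is one of these observations, all such subsamples contain $l$. Otherwise a fraction $(m_j-c_j)/(n_j-c_j)$ of them do. Hence
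\[
D_l=\Delta_l(\gamma_n)+\sum_\nu\gamma_{n,\nu}\,\frac{m_j-c_j(\nu)}{n_j-c_j(\nu)}\,(M_\nu-M_{\nu,l}).
\]
The monomials are orthonormal, so the last sum has second moment at most $m_j^2/n_j^2$. Since $EF_n^2=1$, the bound displayed for $\|b\|^2$ also bounds $E\|z-\Delta(\gamma_n)\|^2$.
\end{proof}

\section{\textbf{Proof of Theorem} \ref{thm:limit}}\label{app:B}

We need three lemmas. The first is a standard fact about Gaussian polynomials.

\begin{lemma}\label{lem:nonzero}
Let $x\ne0$ be square-summable and supported on types $\nu$ with $|\nu|\le m$, where $\nu=0$ is allowed. Then $\sum_\nu x_\nu H_\nu(G)\ne0$ almost surely. In particular, $F\ne0$ almost surely, and $u_j>0$ almost surely if some leading order has $c_j\ge1$.
\end{lemma}

\begin{proof}
Choose $\nu^*$ with $x_{\nu^*}\ne0$ and $|\nu^*|$ maximal. Condition on all $G_{jr}$ outside the finite support of $\nu^*$. The series becomes a polynomial in the remaining variables. By maximality, its coefficient of $H_{\nu^*}$ is $x_{\nu^*}$. A non-zero polynomial vanishes only on a Lebesgue null set, which proves the first claim. For the last claim, apply the first to $\partial_{jr}F$, where $r$ is chosen so that $\gamma_\nu\ne0$ for some $\nu$ with $\nu_{jr}\ge1$.
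\end{proof}

\begin{lemma}\label{lem:joint}
Along a regular sequence, $(F_n,\|z\|,\|z\|_\infty)\xrightarrow{d}(F,|\nabla F|,0)$.
\end{lemma}

\begin{proof}
Let $S=(S_{jr})$, where $S_{jr}=n_j^{-1/2}\sum_ie_{jr}(\bX_{ji})$. Any finitely many of the $S_{jr}$ converge jointly to the corresponding $G_{jr}$. Since the $e_{jr}$ are orthonormal in $L^2(P_j)$,
\begin{equation}\label{eq:lln}
\frac1{n_j}\sum_ie_{jr}(\bX_{ji})e_{jr'}(\bX_{ji})=I(r=r')+o_p(1),\qquad
\max_i\frac{|e_{jr}(\bX_{ji})|}{\sqrt{n_j}}=o_p(1).
\end{equation}

Fix $\nu$. Take indeterminates $w_{jr}$ for the pairs $(j,r)$ in the support of $\nu$, and consider
\[
\prod_{j,i}\Big(1+n_j^{-1/2}\sum_rw_{jr}e_{jr}(\bX_{ji})\Big).
\]
The coefficient of $w^\nu$ is $(1+o(1))M_\nu/\sqrt{\nu!}$. By \eqref{eq:lln}, each coefficient of the formal logarithm of this product differs by $o_p(1)$ from the corresponding coefficient of $\sum w_{jr}S_{jr}-\frac12\sum w_{jr}^2$. In the exponential of the latter expression, $w^\nu$ has coefficient $H_\nu(S)/\sqrt{\nu!}$. Each coefficient of a formal exponential is a polynomial in finitely many coefficients of the exponent, and these are $O_p(1)$. Thus
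\begin{equation}\label{eq:hermite}
M_\nu=H_\nu(S)+o_p(1).
\end{equation}

For $l=(j,i)$ and $c=c(\nu)$, separating the factor at $l$ gives the identity
\[
M_{\nu,l}=(n_j-c_j+1)^{-1/2}\sum_{r:\,\nu_{jr}\ge1}\sqrt{\nu_{jr}}\;e_{jr}(\bX_{ji})\,\big(M_{\nu-1_{jr}}-M_{\nu-1_{jr},\,l}\big),
\]
where $M_0=1$ and $M_{0,l}=0$. We have $\sum_lM_{\nu-1_{jr},\,l}^2=O_p(1)$ by \eqref{eq:iso}. By the second part of \eqref{eq:lln}, the terms containing $M_{\nu-1_{jr},\,l}$ therefore form a vector of Euclidean norm $o_p(1)$.

Now let $x$ have finite support, and put $f=\sum_\nu x_\nu H_\nu$. The last identity and \eqref{eq:hermite} show that $\|\Delta(x)-y\|=o_p(1)$, where
\[
y_{(j,i)}=n_j^{-1/2}\sum_re_{jr}(\bX_{ji})\,\partial_{jr}f(S).
\]
By \eqref{eq:lln}, $\|y\|^2=|\nabla f(S)|^2+o_p(1)$ and $\|y\|_\infty=o_p(1)$. Consequently,
\begin{equation}\label{eq:finite}
\Big(\sum_\nu x_\nu M_\nu,\ \|\Delta(x)\|,\ \|\Delta(x)\|_\infty\Big)\xrightarrow{d}\big(f(G),\ |\nabla f(G)|,\ 0\big).
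\end{equation}

By \eqref{eq:iso}, replacing $x$ by $\gamma_n$ changes each coordinate on the left of \eqref{eq:finite} by at most $\sqrt m\,\|x-\gamma_n\|$ in $L^2$. Likewise, replacing $x$ by $\gamma$ changes each coordinate on the right by at most $\sqrt m\,\|x-\gamma\|$ in $L^2$. Let the sample sizes tend to infinity, and then let $x\to\gamma$. This proves the lemma with $\Delta(\gamma_n)$ in place of $z$. Lemma \ref{lem:pseudo} completes the proof.
\end{proof}

The third lemma is the expansion of \citet{owen90}, stated without any independence assumption.

\begin{lemma}\label{lem:el}
Let $y=(y_l)$ be random vectors in $\mathbb R^n$ such that $P(\|y\|=1)\to1$, $\|y\|_\infty=o_p(1)$ and $A:=\sum_ly_l=O_p(1)$. Let $R$ be the maximum of $\prod_lnp_l$ over probability vectors with $\sum_lp_ly_l=0$. Then $-2\log R=A^2+o_p(1)$.
\end{lemma}

\begin{proof}
Put $\varepsilon=\|y\|_\infty$. We work on the event where $\|y\|=1$ and $|A|\varepsilon<1/2$, whose probability tends to one. On this event the $y_l$ take both signs, since otherwise $1=\|y\|^2\le|A|\varepsilon$. The maximum is therefore attained at $np_l=(1+\lambda y_l)^{-1}>0$, where $\sum_ly_l/(1+\lambda y_l)=0$. This equation can be written as
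\[
A=\lambda\sum_l\frac{y_l^2}{1+\lambda y_l}.
\]
It gives $|A|\ge|\lambda|/(1+|\lambda|\varepsilon)$, so $|\lambda|\le2|A|=O_p(1)$. It then gives $\lambda=A+o_p(1)$. Since $\sum_l|y_l|^3\le\varepsilon$,
\[
-2\log R=2\sum_l\log(1+\lambda y_l)=2\lambda A-\lambda^2+o_p(1)=A^2+o_p(1).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:limit}}]
(i) Lemma \ref{lem:nonzero} gives $|\nabla F|>0$ almost surely. By Lemmas \ref{lem:pseudo} and \ref{lem:joint},
\[
\Big(\sum_l(z_l-\delta b_l),\ \|z-\delta b\|,\ \|z-\delta b\|_\infty\Big)\xrightarrow{d}(F-\delta,\ |\nabla F|,\ 0).
\]
The constraint defining $R(\theta+\delta s_n)$ is unchanged by rescaling. In view of \eqref{eq:z}, the claim follows from Lemma \ref{lem:el} with $y=(z-\delta b)/\|z-\delta b\|$.

(ii) Put $x=\chi^2_{1,1-\alpha}$. Let $\mathcal V$ be the convex set of positive vectors $v=(np_l)$ with $\sum_lv_l=n$ and $-2\sum_l\log v_l\le x$. For $v\in\mathcal V$ we have
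\[
\sum_l(v_l-1-\log v_l)\le x/2 .
\]
Each term is non-negative, so all $v_l\le C$ for a constant $C\ge1$ that depends only on $x$. On $(0,C]$ we have $w-1-\log w\ge(w-1)^2/(2C^2)$. Hence $\sum_l(v_l-1)^2\le xC^2$.

By the Cauchy--Schwarz inequality, Lemma \ref{lem:pseudo} and \eqref{eq:iso}, it follows that $\sum_lv_lb_l\to1$ and $\sum_lv_lz_l=O_p(1)$, both uniformly over $\mathcal V$. By \eqref{eq:z}, for all large sample sizes $CI_\alpha$ is the image of $\mathcal V$ under the continuous map
\[
v\mapsto\theta+s_n\,\frac{\sum_lv_lz_l}{\sum_lv_lb_l}.
\]
Both claims follow.
\end{proof}

\section{\textbf{Proofs of Theorems} \ref{thm:main} \textbf{and} \ref{thm:wilks}}\label{app:C}

For a regular sequence write $T=F/|\nabla F|$. Let $\phi$ be the standard normal density and $\bPhi(t)=P(N>t)$.

\begin{lemma}\label{lem:cond}
Let $J\subseteq\{1,\dots,k\}$ be such that $\sum_{j\in J}c_j\le1$ for every leading order $c$, with equality for at least one. Let $A_J$ be the sum of the terms of \eqref{eq:F} with $c_j(\nu)=0$ for all $j\in J$, and let $u_J=\sum_{j\in J}u_j$. Then $u_J>0$ almost surely, and
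\[
F=A_J+\sqrt{u_J}\;\xi_J ,
\]
where $\xi_J$ is standard normal and independent of $(A_J,u_J)$.
\end{lemma}

\begin{proof}
Every term of $F-A_J$ contains exactly one variable $G_{jr}$ with $j\in J$, and contains it linearly. Hence
\[
F-A_J=\sum_{j\in J}\sum_rG_{jr}\,\partial_{jr}F .
\]
These derivatives and $A_J$ depend only on the $G_{jr}$ with $j\notin J$. Given those variables, the sum is centred normal with variance $u_J$. This variance is finite, and it is positive by Lemma \ref{lem:nonzero}.
\end{proof}

The next lemma concerns a single normal variable. Its bound does not depend on the mean.

\begin{lemma}\label{lem:onedim}
Let $\eta=N+\mu$, and define
\[
Q_1(t,\mu)=P\big(4\mu\eta+5t^2\le\tfrac{16}5\eta^2\big),\qquad
Q_2(t,\mu)=P\big(4\mu\eta+5t^2\le\tfrac{13}5\eta^2\big).
\]
Then $Q_1(t,\mu)+Q_2(t,\mu)\le\frac43\bPhi(t)$ for all real $\mu$ and all $t\ge1.64$.
\end{lemma}

\begin{proof}
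By symmetry we may take $\mu\ge0$. Completing the square gives
\[
Q_i=P(|N+d_i|\ge\rho_i)=\bPhi(\rho_i-d_i)+\bPhi(\rho_i+d_i),\qquad \rho_i=(\omega_it^2+\kappa_id_i^2)^{1/2},
\]
where
\[
d_1=\tfrac38\mu,\quad \omega_1=\tfrac{25}{16},\quad \kappa_1=\tfrac{25}9,\qquad\qquad
d_2=\tfrac3{13}\mu,\quad \omega_2=\tfrac{25}{13},\quad \kappa_2=\tfrac{100}9 .
\]

\emph{Step 1: reduction to $t=1.64$.}
Since $\omega_i^{-1}+\kappa_i^{-1}\le1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:thr}
\rho_i-d_i\ge t .
\end{equation}
If $\mu/t$ is held fixed, each of the four tail probabilities in $Q_1+Q_2$ is therefore of the form $\bPhi(at)$ with a constant $a\ge1$. The hazard rate $\phi/\bPhi$ is increasing, so $\bPhi(at)/\bPhi(t)$ is non-increasing in $t>0$. It thus suffices to treat $t=1.64$ and all $\mu\ge0$. We fix this value of $t$ from now on.

\emph{Step 2: monotonicity in $\mu$.}
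Dropping the index $i$, we have
\[
\frac{\partial Q}{\partial d}=\{\phi(\rho-d)+\phi(\rho+d)\}\Big\{\tanh(\rho d)-\frac{\kappa d}{\rho}\Big\}.
\]

We claim that $Q_2$ is non-increasing on $\mu\ge0$. If $\rho_2^2\le\kappa_2$, then $\tanh(\rho_2d_2)\le\rho_2d_2\le\kappa_2d_2/\rho_2$. If $\rho_2^2>\kappa_2$, then $\omega_2t^2<5.2<\rho_2^2/2$. In that case $\kappa_2d_2^2>\rho_2^2/2$, and so $\kappa_2d_2/\rho_2>\sqrt{\kappa_2/2}>1$.

We claim next that $Q_1$ is non-decreasing on $0\le\mu\le2$. Since $\tanh x\ge x/\sqrt{1+x^2}$ for $x\ge0$, it is enough to show that $\rho_1^4\ge\kappa_1^2(1+\rho_1^2d_1^2)$. With $y=\rho_1^2\in[4.2025,\,5.765]$, this reads
\[
y^2-\kappa_1^2-\kappa_1y\,(y-4.2025)\ge0 .
\]
The left side is concave in $y$. It exceeds $9.9$ at the left endpoint and $0.49$ at the right endpoint, which proves the claim.

\emph{Step 3: evaluation.}
In the following table the arguments are rounded down and the probabilities are rounded up.
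\[
\begin{array}{c|ccc|ccc}
\mu&\rho_1-d_1&\rho_1+d_1&Q_1&\rho_2-d_2&\rho_2+d_2&Q_2\\\hline
0&2.05&2.05&0.0404&2.27&2.27&0.0233\\
0.8&1.81&2.41&0.0432&2.17&2.54&0.0206\\
1.2&1.73&2.63&0.0461&2.17&2.73&0.0182\\
1.6&1.68&2.88&0.0485&2.21&2.95&0.0152\\
2&1.65&3.15&0.0503&2.28&3.20&0.0120
\end{array}
\]
Between consecutive tabulated values of $\mu$, Step 2 bounds $Q_1$ by its value at the right endpoint and $Q_2$ by its value at the left endpoint. The resulting four bounds on $Q_1+Q_2$ are
\[
0.0665,\qquad0.0667,\qquad0.0667,\qquad0.0655 .
\]
For $\mu\ge2$, \eqref{eq:thr} and the monotonicity of $\rho_1+d_1$ give $Q_1\le\bPhi(1.64)+\bPhi(3.15)\le0.0514$. Hence $Q_1+Q_2\le0.0634$ on this range. All five bounds are below $0.0673<\frac43\bPhi(1.64)$.
\end{proof}

\begin{lemma}\label{lem:triangle}
Let $k=3$, and suppose that the leading orders are $(1,1,0)$, $(1,0,1)$ and $(0,1,1)$. Then $ET^2\le3/4$, and
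\[
P(|T|\ge t)\le P(|N|\ge t)\qquad\text{for all }t\ge1.64 .
\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:cond} applies with $J=\{j\}$ for each $j$, and gives $F=A_j+\sqrt{u_j}\,\xi_j$. Here $A_j$ is the interaction of the two samples other than $j$, so
\begin{equation}\label{eq:sumA}
A_1+A_2+A_3=F .
\end{equation}
Adding the three representations yields $2F=\sum_j\sqrt{u_j}\,\xi_j$. By the Cauchy--Schwarz inequality, $4T^2\le\sum_j\xi_j^2$, and so $ET^2\le3/4$.

For the tail bound, put
\[
\mu_j=\frac{A_j}{\sqrt{u_j}},\qquad \eta_j=\frac F{\sqrt{u_j}}=\xi_j+\mu_j .
\]
Given $\mu_j$, the variable $\eta_j$ is normal with mean $\mu_j$ and variance one. Since $F\ne0$ almost surely, we may define
\[
K_j=\frac{4\mu_j\eta_j+5t^2}{\eta_j^2}=\frac{4A_j}F+\frac{5t^2u_j}{F^2}.
\]
By \eqref{eq:sumA}, $K_1+K_2+K_3=4+5t^2/T^2$. On the event $|T|\ge t$ this sum is at most
\[
9=\tfrac{13}5+\tfrac{16}5+\tfrac{16}5 .
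\]
On that event, either some $K_j$ is at most $13/5$, or at least two of the $K_j$ are at most $16/5$. In both cases at least two of the six indicators below equal one, so
\[
I(|T|\ge t)\le\frac12\sum_{j=1}^3\Big\{I\big(K_j\le\tfrac{16}5\big)+I\big(K_j\le\tfrac{13}5\big)\Big\}.
\]
Take expectations, conditioning the $j$th summand on $\mu_j$. Lemma \ref{lem:onedim} gives
\[
P(|T|\ge t)\le\frac12\sum_{j=1}^3E\{Q_1(t,\mu_j)+Q_2(t,\mu_j)\}\le\frac32\cdot\frac43\,\bPhi(t)=2\bPhi(t).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:other}
Let $k\le3$ and $m_1=\dots=m_k=1$, and suppose that the leading orders are not those of Lemma \ref{lem:triangle}. Then $T^2\le\xi^2$ almost surely for some standard normal variable $\xi$. If some leading order has $|c|\ge2$, then $ET^2<1$.
\end{lemma}

\begin{proof}
Identify an order $c$ with the set $\{j:c_j=1\}$. By \eqref{eq:antichain}, no leading set contains another. We choose a set $J$ that meets every leading set in exactly one point, according to the following cases.
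\begin{itemize}
\item If all leading sets are singletons, take $J=\{1,\dots,k\}$.
\item If $\{1,2,3\}$ is leading, it is the only leading set. Take $J=\{1\}$.
\item If a singleton and a pair are leading, then after relabelling they are $\{1\}$ and $\{2,3\}$, and no other set is leading. Take $J=\{1,2\}$.
\item If the leading sets are one or two pairs, they have a common element $j$. Take $J=\{j\}$.
\end{itemize}
The only other possibility is three pairs, which is excluded. Lemma \ref{lem:cond} now applies with $A_J=0$, and gives
\[
T^2=\xi_J^2\,\frac{u_J}{|\nabla F|^2}\le\xi_J^2 .
\]
A leading set with at least two elements contains some $j\notin J$. Then $u_j>0$ almost surely by Lemma \ref{lem:nonzero}, so the inequality is almost surely strict and $ET^2<1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Let $t>0$ satisfy $t^2=\chi^2_{1,1-\alpha}$. If $\alpha\le0.1$, then $t>1.64$.

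(i) Choose a regular subsequence along which $P(\theta\notin CI_\alpha)$ converges to its upper limit. By Theorem \ref{thm:limit}(i) and the portmanteau theorem, this upper limit is at most $P(|T|\ge t)$. In the case of Lemma \ref{lem:other}, that probability is at most $\alpha$ for every $\alpha$. In the case of Lemma \ref{lem:triangle}, it is at most $\alpha$ for $\alpha\le0.1$. The latter case requires $k=3$ and $\tau_{110},\tau_{101},\tau_{011}>0$. By \eqref{eq:antichain}, it also requires $\sigma_1=\sigma_2=\sigma_3=0$.

(ii) Suppose that $m_1\ge2$. Let $P_1$ be uniform on two points, so that $e_{11}$ takes the values $\pm1$, and put
\[
h=\sum_{1\le i<i'\le m_1}e_{11}(\mathbf x_{1i})\,e_{11}(\mathbf x_{1i'}).
\]
Only one type occurs in \eqref{eq:hoeffding}. Thus every sequence is regular, $F=(G_{11}^2-1)/\sqrt2$, and $T^2\overset d=(N^2-1)^2/(4N^2)$. With $v=\sqrt{t^2+1}-t$, Theorem \ref{thm:limit}(i) gives
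\[
\lim P(\theta\notin CI_\alpha)=P(|N|<v)+P(|N|>1/v).
\]
For $t\ge1.64$ we have $1/(2.2\,t)\le v\le0.31$. Also $\phi(0.31)/2.2>0.17>\phi(1.64)$. Hence
\[
P(|N|<v)\ge2v\phi(v)>\frac{2\phi(t)}t>2\bPhi(t)=\alpha .
\]
For $\alpha=0.05$ we have $v\approx0.2404$, and the limiting non-coverage probability is $0.19$ to two decimal places.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:wilks}}]
Every subsequence has a regular further subsequence, so it is enough to consider regular sequences. For these, (i) says that every leading order has $|c|=1$.

If (i) holds, then $F$ is linear in $G$ with variance one. Thus $F$ is standard normal and $|\nabla F|=1$. Theorem \ref{thm:limit}(i) gives (ii), and $\delta=0$ gives (iii).

If (ii) holds, then $(F-\delta)^2/|\nabla F|^2\overset d=(N-\delta)^2$ for every $\delta$. Dividing by $\delta^2$ and letting $\delta\to\infty$ shows that $|\nabla F|=1$ almost surely. Hence $\sum_c|c|\pi_c=1=\sum_c\pi_c$, which is (i).

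Finally, let $k\le3$ and $m_1=\dots=m_k=1$, and suppose that (i) fails. Lemmas \ref{lem:triangle} and \ref{lem:other} give $ET^2<1$. The limit $T^2$ of $-2\log R(\theta)$ is then not $\chi^2_1$, so (iii) fails.
\end{proof}

\end{document}
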